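\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\STR}{\mathrm{STR}}
\newcommand{\RTR}{\mathrm{RTR}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FSD}{\succeq_{\mathrm{FSD}}}

\title{\bf The Power of Randomized Trade Reduction:\\ Under Stochastic Dominance, One Recruit on the Smaller Side Suffices for All but Finitely Many Market Sizes}
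\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a double auction with $m$ i.i.d.\ unit-demand buyers and $n\le m$ i.i.d.\ unit-supply sellers, where values first-order stochastically dominate costs. Cai et al.\ (2026) proved that Seller Trade Reduction with \emph{two} additional sellers earns the first-best Gains From Trade (GFT) of the original market, and that no prior-independent, truthful, individually rational, weakly budget-balanced mechanism can do so with one when $m=n=1$.

We show that in the same model, which allows randomized mechanisms that are truthful in expectation, \emph{one} additional seller suffices for all but finitely many pairs $m\ge n$. It suffices for every $n\ge1$ when $m\ge n+6\sqrt n$. It also suffices for every $m\ge n$, balanced markets included, once $n$ exceeds a (very large) absolute constant. One is optimal, and a new mechanism is needed to attain it: Seller Trade Reduction requires two recruits at every size $m\ge n$. Our mechanisms use the revenue of trade reduction to restore the cancelled trade, with a probability that oscillates with the number of efficient buyers who bid below the next seller.
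\end{abstract}

\section{Introduction}

A two-sided market creates value by moving goods from low-cost sellers to high-value buyers, and its Gains From Trade (GFT) measure how much. When values and costs are private, some of these gains are out of reach. Myerson and Satterthwaite~\cite{MS83} showed that efficiency is incompatible with incentive compatibility, individual rationality (IR), and weak budget balance (WBB), and the best mechanism that meets these three constraints must be tuned to the prior.

The \emph{competition complexity} approach of Bulow and Klemperer~\cite{BK96} asks how many extra participants make such tuning unnecessary. Babaioff, Goldner, and Gonczarowski~\cite{BGG20} brought this question to double auctions with $m$ buyers drawn from $F_B$ and $n$ sellers drawn from $F_S$. The goal is a prior-independent, dominant-strategy incentive-compatible (DSIC), IR, and WBB mechanism whose GFT in the enlarged market is at least $\OPT(m,n)$, the first-best GFT of the original one. They used variants of McAfee's mechanism~\cite{McAfee92} such as \emph{Seller Trade Reduction} ($\STR$). This mechanism executes the efficient trades, but cancels the last one if its buyer bids below the cheapest unmatched seller, or if no seller is unmatched. They proved that one recruit is enough when $F_B=F_S$. Under first-order stochastic dominance, $F_B\FSD F_S$, their bounds grow with the market.

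Cai, Liaw, Mehta, and Zhao~\cite{CLMZ24} obtained a constant bound under dominance by recruiting on both sides. Most recently, Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, Wang, and Zhao~\cite{Two} proved that
\[
\STR(m,n+2)\ge\OPT(m,n)\qquad\text{whenever } m\ge n \text{ and } F_B\FSD F_S.
\]
To our knowledge this is the best bound known. They also showed that one seller is not enough when $m=n=1$, even for randomized mechanisms. Two is therefore the best bound that holds at all sizes simultaneously. This leaves open whether the second recruit is a real cost of having different distributions on the two sides, or only a feature of small markets.

\subsection{Our Results}

We show that the second recruit is needed at only finitely many sizes. We work with the class of mechanisms for which the lower bound of~\cite{Two} is proved: mechanisms may randomize, and DSIC, IR, and WBB hold at every bid profile in expectation over the mechanism's coins. Write $\GFT_M(m,k)$ for the expected GFT of $M$ with $m$ buyers and $k$ sellers.

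\begin{theorem}[One Trader Suffices in Large Markets]\label{thm:main}
There are an absolute constant $n_0$ and a randomized prior-independent DSIC, IR, and WBB mechanism $M$ such that, for all $m\ge n\ge n_0$ and all $F_B\FSD F_S$,
\[
\GFT_M(m,n+1)\ge\OPT(m,n).
\]
\end{theorem}

The value of $n_0$ given by our proof is astronomically large. With a small excess of buyers, a simpler mechanism works for every $n$, and the bound is explicit.

\begin{theorem}[One Trader Suffices in Slightly Unbalanced Markets]\label{thm:explicit}
There is a randomized prior-independent DSIC, IR, and WBB mechanism $M$ such that, for all $n\ge1$, all $m\ge n+6\sqrt n$, and all $F_B\FSD F_S$,
\[
\GFT_M(m,n+1)\ge\OPT(m,n).
\]
\end{theorem}

Neither theorem assumes continuity, regularity, or bounded support. Both mechanisms can be made IR and WBB for every outcome of their coins (Remark~\ref{rem:expost}), so that only truthfulness is in expectation. Exchanging the two sides as in~\cite[Proposition~A.1]{BGG20} gives the corresponding results for one additional buyer when buyers are the smaller side.

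The number of recruits cannot be lowered further, and no sharper analysis of $\STR$ could yield these theorems.

\begin{proposition}[Tightness]\label{prop:tight}
Let $m\ge n\ge1$.
\begin{enumerate}
\item[(i)] If $F_B=F_S$ is uniform on $[0,1]$, every DSIC, IR, and WBB mechanism $M$ has $\GFT_M(m,n)<\OPT(m,n)$.
\item[(ii)] There are $F_B\FSD F_S$ on $[0,1]$ with $\STR(m,n+1)<\OPT(m,n)$.
\end{enumerate}
\end{proposition}

Let $c^*(m,n)$ be the least number of additional sellers with which some (possibly randomized) prior-independent DSIC, IR, and WBB mechanism matches $\OPT(m,n)$ for all $F_B\FSD F_S$.

\begin{corollary}
$c^*(m,n)=1$ for all but finitely many pairs $m\ge n\ge1$.
\end{corollary}

Indeed, any exception has $n<n_0$ and $m<n+6\sqrt n$. For these pairs,~\cite{Two} gives $c^*(m,n)\le2$ and $c^*(1,1)=2$. We do not determine which other pairs are exceptions, nor whether Theorems~\ref{thm:main} and~\ref{thm:explicit} have deterministic analogues. Table~\ref{tab} collects the bounds.

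\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
&\multicolumn{2}{c}{\textbf{Upper Bound}}&\\
\cmidrule(lr){2-3}
\textbf{Setting}&\textbf{Prev.\ Work}&\textbf{This Work}&\textbf{Lower Bound}\\
\midrule
$m=n=1$&$2$~\cite{Two}&&$2$~\cite{Two}\\
$m\ge n+6\sqrt n$&$2$~\cite{Two}&$\mathbf 1$ (Thm.~\ref{thm:explicit})&$1$ (Prop.~\ref{prop:tight})\\
$m\ge n\ge n_0$&$2$~\cite{Two}&$\mathbf 1$ (Thm.~\ref{thm:main})&$1$ (Prop.~\ref{prop:tight})\\
$m\ge n$, using $\STR$ only&$2$~\cite{Two}&&$2$ (Prop.~\ref{prop:tight})\\
\bottomrule
\end{tabular}
\caption{Additional sellers needed to match $\OPT(m,n)$ under $F_B\FSD F_S$. The first three rows allow randomized mechanisms. Every bound holds at each pair $(m,n)$ in its row.}\label{tab}
\end{table}

\subsection{Proof Overview}

\paragraph{Restoring the cancelled trade (Section~\ref{sec:prelim}).}
Suppose that $r$ trades are efficient, and let $a$ count the efficient buyers who bid below the $(r+1)$-th seller. $\STR$ keeps the last trade only when $a=0$. We keep it with probability $\varphi(a)$. Truthfulness does not require $\varphi$ to be monotone: when $a\ge2$, a buyer can move past that seller only after she has already secured a trade. Budget balance, for $a$ much smaller than $r$, amounts to roughly $\varphi(a)+\varphi(a+1)\le1$. So $\varphi$ can follow a damped version of the pattern $1,0,1,0,\dots$, which cancels the last trade at most about half of the time.

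\paragraph{Balancing gain and loss across ranks (Subsections~\ref{sec:decomp} and~\ref{sec:warm}).}
Following~\cite{Two}, we compare the gain from recruitment with the loss from reduction at each price threshold $x$. If $i$ of the $n+1$ sellers lie below $x$ and at least $i$ buyers lie above it, the recruit gains $i/(n+1)$ trades across $x$ on average. For small $i$ this is less than the loss, so the comparison cannot be made rank by rank. We average over $i$ while holding the quantile of the $i$-th buyer fixed. The rank then has a tilted hypergeometric law, and at the quantiles that matter the average gain is at least $m/(m+n)\ge1/2$. Geometric damping gives a loss of $1/2+O(1/\sqrt r)$, which leads to Theorem~\ref{thm:explicit}.

\paragraph{Balanced markets (Subsection~\ref{sec:general}).}
At $m=n$ the gain and the loss agree to first order, so lower-order terms decide the comparison. We damp the oscillation more gently, and transfer the amplitude we remove to a second oscillation in the analogous count $d$ of sellers. The damping then costs $O(Y/\sqrt r)$ and earns a bonus of order $Y^2$ when $d=0$, where $Y\in[0,1]$ measures the size of $a$. The bonus is rare only if $d$ is typically large. That forces $F_B$ and $F_S$ apart at $x$, which tilts the hypergeometric law enough to cover the cost.

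\subsection{Related Work}

\paragraph{Competition complexity in two-sided markets.}
The closest works are~\cite{BGG20,CLMZ24,Two}. From~\cite{Two} we take the decomposition by thresholds, the use of dominance in quantile space, and the likelihood-ratio comparison between $m$ and $n$ buyers. Our Lemma~\ref{lem:credit} can be read as a threshold-level form of the one-recruit theorem of~\cite{BGG20} for identical distributions. What we add are the mechanisms and the hypergeometric averaging over ranks.

\paragraph{Randomized and rank-based mechanisms.}
The idea of executing the last efficient trade at random is due to Babaioff and Nisan~\cite{BN04}. Their $\alpha$-reduction auction does so with a fixed probability, and balances the budget ex ante for a suitably chosen $\alpha$. Our probability depends on the order of the bids, and there is no deficit at any profile. Segal-Halevi, Hassidim, and Aumann~\cite{SBBA} use a lottery to eliminate the surplus of trade reduction, without restoring the lost trade. Order-based random allocations, and alternating sums as budget conditions, appear in the single-object mechanisms of Long, Mishra, and Sharma~\cite{LMS17}. Babaioff, Nisan, and Shaulker~\cite{BNS26} use graded trade probabilities to separate weak from strong budget balance in bilateral trade.

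\paragraph{Approximating gains from trade.}
With a known prior, Bayesian incentive compatibility, and no recruitment, a constant fraction of the first-best GFT is attainable~\cite{DMSW22}. The tight fraction is $1/2$, both in bilateral trade~\cite{LQRW26} and in matching markets~\cite{BLWZ26}.

\subsection{Paper Organization}
Section~\ref{sec:prelim} gives the model and our family of mechanisms. Section~\ref{sec:upper} proves Theorems~\ref{thm:main} and~\ref{thm:explicit}, and Section~\ref{sec:tight} proves Proposition~\ref{prop:tight}. Four computational lemmas are proved in Appendix~\ref{app}.

\section{Model and Preliminaries}\label{sec:prelim}

There are $m$ unit-demand buyers with values drawn from $F_B$ and $k$ unit-supply sellers with costs drawn from $F_S$, all independently. The goods are identical. In the augmented market $k=n+1$. We write $F_B\FSD F_S$ if $F_B(x)\le F_S(x)$ for all $x\in\mathbb R$. For an event $G$, $\E[Z;G]$ means $\E[Z\,\I[G]]$.

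\begin{definition}[Order Statistics and Efficient Trades]
To break ties, each agent gets an independent uniform label in $(0,1)$. Her \emph{key} is the pair (bid, label), and $\succ$ is the lexicographic order on keys. Sort the buyers as $b^{(1)}\succ\dots\succ b^{(m)}$ and the sellers as $s^{(1)}\prec\dots\prec s^{(k)}$, with $b^{(m+1)}:=-\infty$ and $s^{(k+1)}:=+\infty$. Let $r$ be the number of indices $i\le\min(m,k)$ with $b^{(i)}\succ s^{(i)}$. The pairs $(b^{(i)},s^{(i)})$ with $i\le r$, and their members, are \emph{efficient}. Pair $r$ is \emph{marginal}.
\end{definition}

The $k$ highest keys belong exactly to the efficient buyers and the inefficient sellers. The first-best GFT $\OPT(m,k)$ is the expected total surplus of the efficient pairs. A pair with value $b$ and cost $s$ \emph{crosses} $x$ if $s\le x<b$. The GFT of any set of efficient pairs is the integral over $x$ of the number of them that cross $x$. We write $N_B=N_B(x)$ for the number of buyers with value above $x$, and $N_S=N_S(x)$ for the number of sellers with cost at most $x$.

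\subsection{Mechanisms and Incentives}

A mechanism maps bids to a random set of trades and to payments. Utilities are quasi-linear and are taken in expectation over the mechanism's coins. The mechanism is \emph{DSIC} if truthful bidding is optimal whatever the others bid, and \emph{IR} if it always gives non-negative utility. It is \emph{WBB} if at every profile the buyers' expected payments cover the sellers' expected receipts. It is \emph{prior-independent} if it does not depend on $F_B$ or $F_S$.

\begin{definition}[Randomized Trade Reduction ($\RTR$)]
A \emph{retention rule} is a family of functions $\varphi_r:\{0,\dots,r\}^2\to[0,1]$, $r\ge1$. If $r=0$, the mechanism $\RTR_\varphi$ makes no trade. Otherwise it computes
\[
a:=\bigl|\{j\le r: b^{(j)}\prec s^{(r+1)}\}\bigr|,\qquad d:=\bigl|\{j\le r: s^{(j)}\succ b^{(r+1)}\}\bigr|,
\]
executes pairs $1,\dots,r-1$, and executes pair $r$ with probability $\varphi_r(a,d)$. Let $P_j(t)$ be the probability that agent $j$ trades if she bids $t$, given the labels and the other bids. A buyer bidding $b$ pays $bP_j(b)-\int_{-\infty}^bP_j(t)\,dt$. A seller bidding $s$ receives $sP_j(s)+\int_s^\infty P_j(t)\,dt$.
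\end{definition}

These are Myerson's payments~\cite{Myerson81}. The integrals are finite, since a buyer below all other agents, or a seller above them, does not trade. Up to tie-breaking, $\STR$ is the rule $\varphi_r(a,d)=\I[a=0]$. For a function $f$, define
\[
L_rf(a,d):=(a+d-1)f(a,d)+(r-a)f(a+1,d)+(r-d)f(a,d+1),
\]
where terms with coefficient zero are omitted.

\begin{definition}[Admissible Rules]
A retention rule is \emph{admissible} if, for all $r\ge1$ and $0\le a,d\le r$,
\begin{equation}\label{eq:adm}
\varphi_r(0,d)=1,\qquad \varphi_r(a,1)\le\varphi_r(a,0),\qquad L_r\varphi_r(a,d)\le r-1.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:feasible}
If $\varphi$ is admissible, then $\RTR_\varphi$ is prior-independent, DSIC, IR, and WBB.
\end{lemma}

\begin{proof}
Prior-independence is immediate. Fix the labels, which are almost surely distinct.

\emph{Incentives.} Let a buyer raise her bid. She does not trade until she enters the top $k$ keys. From then on the set of efficient agents is constant, and so are $r$, $d$, and $s^{(r+1)}$. Once she passes another efficient buyer, she trades with certainty. Before that she is marginal, and $a$ changes only if she passes $s^{(r+1)}$. All other efficient buyers are above her at that point, so $a$ goes from $1$ to $0$ and her trade probability becomes $1$. Thus $P_j$ is non-decreasing.

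In the same way, when a marginal seller lowers her bid, $a$ is constant and $d$ can change only from $1$ to $0$. By~\eqref{eq:adm}, a seller's $P_j$ is non-increasing. The payments therefore make the mechanism DSIC and IR.

\emph{Budget.} Revenue equals GFT minus total utility, and total utility is $\int U(t)\,dt$, where
\[
U(t):=\sum_{\text{buyers }j\text{ above }t}P_j(t)+\sum_{\text{sellers }j\text{ below }t}P_j(t).
\]
Let $C(t)$ be the expected number of executed pairs that cross $t$. It suffices to show $U(t)\le C(t)$ for each $t$ that is not a bid. There are $k+N_B(t)-N_S(t)$ agents above $t$.

If $N_B<N_S$, a seller who moves up to $t$ is in the top $k$, so the second sum is zero. No seller above $t$ trades, so $C(t)$ is the expected number of trading buyers above $t$. By monotonicity this is at least the first sum. The case $N_B>N_S$ is symmetric.

If $N_B=N_S$, this common value is $r$. For $r=0$ both sides vanish. Otherwise $C(t)=r-1+\varphi_r(a,d)$. An efficient buyer who moves to $t$ leaves the efficient set and $d$ unchanged, becomes marginal, and lies below $s^{(r+1)}$. So $a$ stays the same if she was counted in it, and rises by one otherwise. The same holds for sellers and $d$. Hence
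\[
U(t)=a\varphi_r(a,d)+(r-a)\varphi_r(a+1,d)+d\varphi_r(a,d)+(r-d)\varphi_r(a,d+1),
\]
and $U(t)\le C(t)$ is the last condition in~\eqref{eq:adm}.
\end{proof}

\begin{remark}\label{rem:expost}
At a given bid profile, let $\Gamma\ge0$ be the realized GFT and let $U_j\ge0$ be agent $j$'s expected utility, so that $\sum_jU_j\le\E\Gamma$. Choose the realized transfers so that her utility, measured by her bid, is $U_j\Gamma/\E\Gamma$ (zero if $\E\Gamma=0$). Expected payments do not change, and IR and WBB now hold for every outcome of the coins. This version may pay a rebate to a marginal agent who does not trade.
\end{remark}

\section{Upper Bound: When Recruiting One Seller Suffices}\label{sec:upper}

Throughout this section $m\ge n$, $k=n+1$, and $F_B\FSD F_S$. Subsection~\ref{sec:decomp} applies to any admissible rule. Subsection~\ref{sec:warm} proves Theorem~\ref{thm:explicit}, and Subsection~\ref{sec:general} refines the rule to prove Theorem~\ref{thm:main}.

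\subsection{Decomposing Expected Gains From Trade}\label{sec:decomp}

Let $Q_B(\cdot)$ and $Q_S(\cdot)$ be the probabilities that a fresh buyer and a fresh seller exceed a given key. At a key with bid $t$ and label $l$ we have $Q_B=l\Pr[b>t]+(1-l)\Pr[b\ge t]$, and likewise for $Q_S$. Dominance thus gives $Q_B\ge Q_S$. The \emph{quantile} of an agent is $Q_B$ or $Q_S$ of her own key, according to her side. It is uniform on $(0,1)$ even if the distributions have atoms. Put $W_i:=Q_B(b^{(i)})$, so that $W_{m+1}=1$.

Fix a threshold $x$ with $0<F_S(x)<1$, and set
\[
p:=F_S(x),\qquad z:=1-p,\qquad R:=1-F_B(x)\ge z.
\]
For each \emph{rank} $1\le i\le\min(m,k)$, define
\[
\rho_i:=i/k,\qquad G_i:=\{N_S=i\le N_B\},\qquad H_i:=G_i\cap\{W_i>z\}.
\]
Up to a null set, $G_i=\{N_S=i,\ W_i\le R\}$.

Condition on $G_i$ and on the keys of all $b^{(j)}$ and $s^{(j)}$ with $j>i$. The top $i$ buyers, taken in random order, then have i.i.d.\ quantiles uniform on $(0,\xi)$, where $\xi:=\min\{W_{i+1},R\}$. Independently, the bottom $i$ sellers are i.i.d.\ with costs conditioned to be at most $x$. Let $u$ be the probability that one such buyer is below $s^{(i+1)}$, and let $v$ be the probability that one such seller is above $b^{(i+1)}$. With $\omega:=Q_B(s^{(i+1)})$ and $V:=Q_S(s^{(i+1)})/z$, we have
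\begin{equation}\label{eq:u}
u=(1-\omega/\xi)^+,\qquad zV\le\omega\le R.
\end{equation}
Given $N_S=i$, the pair $(\omega,V)$ is independent of the buyers, and $V$ is the maximum of $k-i$ uniform variables (zero if $i=k$). Finally, with independent binomials, define
\[
\ell_i(u,v):=1-\E\,\varphi_i\bigl(\Bin(i,u),\Bin(i,v)\bigr),\qquad I_i(x):=\E\bigl[\rho_i-\ell_i(u,v);G_i\bigr].
\]

\begin{lemma}\label{lem:decomp}
Let $\varphi$ be admissible. If $\sum_iI_i(x)\ge0$ for every $x$ with $0<F_S(x)<1$, then $\GFT_{\RTR_\varphi}(m,n+1)\ge\OPT(m,n)$.
\end{lemma}

\begin{proof}
Both quantities are integrals over $x$ of an expected number of crossing trades, so it suffices to compare these non-negative integrands.

The first-best allocation of the augmented market has $\min\{N_B,N_S\}$ crossing pairs. Deleting a uniformly random seller produces the original market. This removes one crossing pair exactly when $N_S\le N_B$ and the deleted seller has cost at most $x$. The recruitment gain at $x$ is therefore $\sum_i\rho_i\Pr[G_i]$.

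The mechanism loses a crossing pair only if the marginal pair crosses $x$, that is, only if $r=\min\{N_B,N_S\}\ge1$. If $r=N_B<N_S$, then seller $r+1$ has cost at most $x$, so $a=0$ and nothing is lost. It remains to consider the events $G_i$, with the conditioning above. If $b^{(i+1)}\prec s^{(i+1)}$, then $r=i$, and $a\sim\Bin(i,u)$ and $d\sim\Bin(i,v)$ are independent. The expected loss is $\ell_i(u,v)$. Otherwise $r>i$ and there is no loss; in this case $u=0$, so $\ell_i(u,v)=0$ as well.

Thus gain minus loss is $\sum_iI_i(x)$. If $F_S(x)=0$, both vanish. If $F_S(x)=1$, only $G_k$ can occur, and there the gain is $1$ and the loss is at most $1$.
\end{proof}

Write $\theta:=(1-u)^i$. Since $\varphi_i(0,\cdot)=1$, we always have $\ell_i(u,v)\le1-\theta$. The next lemma lets us dispose of the part of $G_i$ outside $H_i$.

\begin{lemma}\label{lem:credit}
For every rank $i$, $\E[\theta;G_i]\ge(1-\rho_i)\Pr[G_i\setminus H_i]$.
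\end{lemma}

\begin{proof}
Assume $i<k$, as the claim is otherwise trivial. Since $\theta$ is the conditional probability that $W_i<\omega$,~\eqref{eq:u} gives $\E[\theta;G_i]\ge\Pr[N_S=i,\ W_i<zV]$. Given $W_i\le z$, the variable $W_i/z$ has density proportional to $t^{i-1}(1-zt)^{m-i}$. The second factor is non-increasing, so $W_i/z$ is stochastically at most the maximum of $i$ uniform variables. It is therefore below $V$ with probability at least $(k-i)/k$.
\end{proof}

On $H_i$ we average over ranks. For $\Lambda\ge1$, let $\E_{m,\Lambda}$ denote expectation over a random rank $i$ with law
\begin{equation}\label{eq:pi}
\pi_{m,\Lambda}(i)\propto\binom ki\binom{m-1}{i-1}\Lambda^i.
\end{equation}
Increasing $m$ or $\Lambda$ changes this law by a non-decreasing likelihood ratio. Hence $\E_{m,\Lambda}[h]$ is non-decreasing in both parameters whenever $h$ is non-decreasing.

\begin{lemma}\label{lem:average}
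Let $h$ be a function of the rank, and let $\psi$ be non-decreasing on $[0,1]$. If $\E_{m,\Lambda}[h]\ge\psi(1-1/\Lambda)$ for all $\Lambda\ge1$, then
\[
\sum_ih(i)\Pr[H_i]\ge\sum_i\E\bigl[\psi(1-z/W_i);H_i\bigr].
\]
\end{lemma}

\begin{proof}
We have
\[
\Pr[N_S=i,\ W_i\in dw]=\binom kip^iz^{k-i}\cdot m\binom{m-1}{i-1}w^{i-1}(1-w)^{m-i}\,dw.
\]
For fixed $w$, this is proportional to $\pi_{m,\Lambda}(i)$ with $\Lambda=\frac{pw}{z(1-w)}$. For $w>z$ we have $1-1/\Lambda=\frac{w-z}{pw}\ge1-z/w>0$. Apply the hypothesis and integrate over $w\in(z,R)$.
\end{proof}

\subsection{Warm-Up: Slightly Unbalanced Markets}\label{sec:warm}

For $r\ge1$, put
\[
D_r:=\sqrt{2r-1},\qquad \beta_r:=\frac{D_r-1}{D_r+1},\qquad \lambda_r:=\frac1{1+\beta_r}=\frac12+\frac1{2\sqrt{2r-1}}.
\]
Our first rule ignores $d$. With the convention $0^0=1$, it is
\begin{equation}\label{eq:ruleA}
\varphi_r(a,d):=\begin{cases}\lambda_r\beta_r&\text{if $a=r$ and $r$ is odd},\\ \lambda_r\bigl(\beta_r+(-\beta_r)^a\bigr)&\text{otherwise.}\end{cases}
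\end{equation}
The following lemma is proved in Appendix~\ref{app:warm}.

\begin{lemma}\label{lem:ruleA}
The rule~\eqref{eq:ruleA} is admissible, and $\ell_r(u,v)\le\lambda_r(1-\tau^r)$, where $\tau:=(1-u/\lambda_r)^+$.
\end{lemma}

\begin{lemma}\label{lem:rankA}
Under~\eqref{eq:ruleA}, $I_i(x)\ge h_1(i)\Pr[H_i]$ for every rank $i$, where
\[
h_1(i):=\min\{\rho_i-\lambda_i,\ \rho_i/\lambda_i-1\}.
\]
\end{lemma}

\begin{proof}
Drop the subscripts on $\rho$ and $\lambda$. If $\rho\ge\lambda$, the claim follows from $\ell_i\le\lambda$. Otherwise put $T:=1-\rho/\lambda\in(0,1)$ and $\mu:=1-\lambda$, so that $\lambda T+\mu=1-\rho$. Note that $1-u\le\lambda\tau+\mu$. For $i\ge2$, Jensen's inequality and Cauchy--Schwarz give
\[
\theta\le(\lambda\tau+\mu)^i\le(\lambda\tau^{i/2}+\mu)^2\le(\lambda\tau^i/T+\mu)(1-\rho).
\]
For $i=1$ we have $\lambda=1$, and the two ends of this chain are equal. In both cases $\lambda\tau^i\ge T\theta/(1-\rho)-\mu T$. By Lemma~\ref{lem:ruleA},
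\[
\rho-\ell_i(u,v)\ge-\lambda T+\lambda\tau^i\ge-T\Bigl(1-\frac\theta{1-\rho}\Bigr).
\]
Take expectations on $G_i$ and use Lemma~\ref{lem:credit} to get $I_i(x)\ge-T\Pr[H_i]$.
\end{proof}

The law $\pi_{m,1}$ is hypergeometric with mean $km/(m+n)$. A second-moment calculation, also in Appendix~\ref{app:warm}, gives the last ingredient.

\begin{lemma}\label{lem:meanA}
If $m\ge n+6\sqrt n$, then $\E_{m,1}[h_1]\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Use $\RTR_\varphi$ with the rule~\eqref{eq:ruleA}. It is DSIC, IR, and WBB by Lemmas~\ref{lem:feasible} and~\ref{lem:ruleA}. Since $\lambda_i$ decreases in $i$, the function $h_1$ increases, so Lemma~\ref{lem:meanA} gives $\E_{m,\Lambda}[h_1]\ge0$ for all $\Lambda\ge1$. Lemma~\ref{lem:rankA} and Lemma~\ref{lem:average} with $\psi=0$ yield $\sum_iI_i(x)\ge0$. Lemma~\ref{lem:decomp} completes the proof.
\end{proof}

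\subsection{Generalization to All Large Markets with \texorpdfstring{$m\ge n$}{m >= n}}\label{sec:general}

For the second rule, let $\varphi_1(a,d):=\I[a=0]$. For $r\ge2$, put
\[
\beta:=1-1/\sqrt r,\qquad \chi(a):=1-\beta^a,\qquad \kappa(a):=\chi(a)\chi(a-1),
\]
so that $\kappa(0)=\kappa(1)=0$, and define
\begin{equation}\label{eq:ruleB}
\varphi_r(a,d):=\frac{r-1}{r-1+6\sqrt r\,\chi(a)}\cdot\frac{1+(-1)^a(1-\kappa(a))+(-\beta)^d\kappa(a)}2.
\end{equation}
The second factor shifts the oscillation from $a$ to $d$ as $a$ grows. The first factor pays for the shift. Let
\[
Y=Y_r(u):=\E\,\chi(\Bin(r,u))=1-(1-u/\sqrt r)^r.
\]
This function of $u$ takes values in $[0,1]$, is increasing, and is $\sqrt r$-Lipschitz. The next two lemmas are proved in Appendix~\ref{app:general}. Below, ``large'' always means larger than an absolute constant.

\begin{lemma}\label{lem:ruleB}
The rule~\eqref{eq:ruleB} is admissible. For large $r$ and all $u,v\in[0,1]$,
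\[
\frac12-\ell_r(u,v)\ge\frac14e^{-2ru}+\Psi-\frac1{r^2},\qquad\text{where}\quad\Psi:=\frac12e^{-3rv}Y^2-\frac{13Y}{\sqrt r}.
\]
\end{lemma}

Set $\delta:=1/32$, $c_0:=10^{-6}$, $\Delta_i:=(1/2-\rho_i)^+$, and
\[
h_2(i):=\min\{\rho_i-1/2,\ \delta/4\}-1024\Delta_i^2.
\]

\begin{lemma}\label{lem:meanB}
For $m\ge n\ge5$ and $\Lambda\ge1$, we have $\E_{m,\Lambda}[h_2]\ge c_0(1-1/\Lambda)-1024/k$.
\end{lemma}

It remains to bound $I_i(x)$ in terms of $h_2(i)$, with enough room to absorb the error $1024/k$. Call a rank $i$ \emph{central} if $|\rho_i-1/2|\le\delta$. On $G_i$, put $g:=1/2-\ell_i(u,v)-\theta^2/8$.

\begin{lemma}\label{lem:rankB}
Under~\eqref{eq:ruleB}, for large $n$,
\[
I_i(x)\ge h_2(i)\Pr[H_i]+\begin{cases}\E[g;G_i]&\text{if $i$ is central},\\(\delta/4)\Pr[H_i]&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_i$, $\Delta=\Delta_i$, $A=\Pr[G_i\setminus H_i]$, and $B=\Pr[H_i]$.

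If $\rho<1/2-\delta$, then $\ell_i\le1-\theta$ and Lemma~\ref{lem:credit} give $I_i(x)\ge(\rho-1)B$. This suffices, as $h_2(i)\le\rho-3/2$.

If $\rho>1/2+\delta$, Lemma~\ref{lem:ruleB} gives $\ell_i\le1/2+13/\sqrt i+i^{-2}\le1/2+\delta/2$. So $I_i(x)\ge(\delta/2)B$, while $h_2(i)=\delta/4$.

Let $i$ be central. We have $\theta^2/8\ge4\Delta\theta-32\Delta^2$. Also $32\Delta\le1$, and $1-\rho\ge1/2$ whenever $\Delta>0$. Lemma~\ref{lem:credit} therefore gives
\[
\E[\theta^2/8;G_i]\ge2\Delta A-32\Delta^2(A+B)\ge\Delta A-32\Delta^2B.
\]
Now $I_i(x)=\E[g;G_i]+\E[\theta^2/8;G_i]+(\rho-1/2)(A+B)$. Since $\rho-1/2+\Delta\ge0$, this is at least $\E[g;G_i]+(\rho-1/2-32\Delta^2)B\ge\E[g;G_i]+h_2(i)B$.
\end{proof}

The next lemma is where the oscillation in $d$ is used.

\begin{lemma}\label{lem:central}
Under~\eqref{eq:ruleB}, for large $n$ and every central rank $i$,
\[
J_i:=\E\bigl[g+c_0(1-z/W_i)^+-1024/k;\ G_i\bigr]\ge0.
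\]
\end{lemma}

\begin{proof}
Let $X:=i(1-z/\xi)^+$, which depends only on the buyers.

\emph{Step 1: the terms other than $\Psi$.} Since $\theta^2\le e^{-2iu}$, Lemma~\ref{lem:ruleB} gives $g\ge e^{-2iu}/8+\Psi-i^{-2}$. By~\eqref{eq:u}, $u\le X/i+(1-V)$. The mean of $2i(1-V)$ is $2i/(k-i+1)\le3$. By Jensen's inequality, the mean of $e^{-2iu}/8$ given $N_S=i$ and the buyers is at least $e^{-2X-3}/8\ge c_0e^{-2X}$.

Given $G_i$ and $\xi$, we have $W_i=\xi U$, where $U$ is the maximum of $i$ uniform variables. Thus $(1-z/W_i)^+\ge X/i-(1/U-1)$, and $\E[1/U-1]=1/(i-1)$. Altogether,
\begin{equation}\label{eq:step1}
iJ_i\ge\E\bigl[c_0(ie^{-2X}+X)-1026+i\Psi;\ G_i\bigr].
\end{equation}

\emph{Step 2: pairing $N_B=i$ with $N_B=i+1$.} We claim that
\begin{equation}\label{eq:step2}
\E[i\Psi;G_i]\ge-170\Pr[G_i]-\frac{338}{\gamma+\sigma}\Pr[N_S=N_B=i],
\end{equation}
where
\[
\gamma:=\frac{\Pr[N_B=i+1]}{\Pr[N_B=i]}=\frac{(m-i)R}{(i+1)(1-R)},\qquad \sigma:=\E[e^{-3iv}\mid N_S=N_B=i].
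\]
If $R=1$, then $N_B=m>i$, and the last term of~\eqref{eq:step2} is read as zero.

Whenever $N_B>i$ we have $v=0$, so
\begin{equation}\label{eq:vzero}
\Psi=Y^2/2-13Y/\sqrt i\ge Y^2/4-169/i.
\end{equation}
This proves~\eqref{eq:step2} for $R=1$. For $R<1$, condition on $N_S=i$ and on $\omega$, which does not affect the buyers. Put $u_0:=1-\omega/R$ and $Y_0:=Y_i(u_0)$.

Given $N_B=i+1$, we have $\xi=RU'$, where $U'$ is the maximum of $i+1$ uniform variables. So $u\ge u_0-(1/U'-1)$, with $\E[1/U'-1]=1/i$. The Lipschitz bound gives $\E Y\ge Y_0-1/\sqrt i$, hence $\E Y^2\ge Y_0^2/2-1/i$. By~\eqref{eq:vzero}, the conditional mean of $\Psi$ is at least $Y_0^2/8-170/i$.

Given $N_B=i$, we have $\xi=R$ and $u=u_0$, while $v$ depends only on $b^{(i+1)}$. The conditional mean of $\Psi$ is $\sigma Y_0^2/2-13Y_0/\sqrt i$.

The first of these two cases is $\gamma$ times as likely as the second, and
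\[
\Bigl(\frac\sigma2+\frac\gamma8\Bigr)Y_0^2-\frac{13Y_0}{\sqrt i}\ \ge\ \frac{\gamma+\sigma}8Y_0^2-\frac{13Y_0}{\sqrt i}\ \ge\ -\frac{338}{i(\gamma+\sigma)}.
\]
Using~\eqref{eq:vzero} for $N_B\ge i+2$ and averaging over $\omega$ proves~\eqref{eq:step2}.

\emph{Step 3: a lower bound on $\sigma$.} Let $R<1$ and condition on $N_S=N_B=i$. Then $X$ is the constant $i(R-z)/R$. Also $1-W_{i+1}=(1-R)V'$, where $V'$ is the maximum of $m-i$ uniform variables. By dominance,
\[
1-v=\frac{1-Q_S(b^{(i+1)})}p\ge\frac{(1-R)V'}p,\qquad\text{so}\qquad v\le\frac{R-z}p+(1-V').
\]
For central $i$ and large $n$ we have $i+1\le2(m-i)$. Hence $R/p\le R/(1-R)\le2\gamma$ and $\E[i(1-V')]\le2$. It follows that $\E[iv]\le2\gamma X+2$, and Jensen's inequality gives $\sigma\ge e^{-6\gamma X-6}$.

\emph{Step 4: conclusion.} By~\eqref{eq:step1},~\eqref{eq:step2}, and Step 3, it suffices to show that for large $i$,
\begin{equation}\label{eq:final}
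c_0(ie^{-2X}+X)\ge1200+\frac{338}{\gamma+e^{-6\gamma X-6}}\qquad\text{for all } X,\gamma\ge0.
\end{equation}
Let $L:=676/c_0$ and $K:=Le^{6L+6}$. Suppose $X\ge K$. Then $X(\gamma+e^{-6\gamma X-6})\ge L$, because either $\gamma X\ge L$ or $Xe^{-6\gamma X-6}\ge Ke^{-6L-6}=L$. So each term on the right of~\eqref{eq:final} is at most $c_0X/2$.

Suppose $X<K$. The denominator is at least $e^{-6K-6}$, because either $\gamma\ge1$ or $\gamma X\le K$. The right side is then bounded by an absolute constant, while the left side is at least $c_0ie^{-2K}$. This proves~\eqref{eq:final} for large $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use $\RTR_\varphi$ with the rule~\eqref{eq:ruleB}. It is DSIC, IR, and WBB by Lemmas~\ref{lem:feasible} and~\ref{lem:ruleB}. Sum Lemma~\ref{lem:rankB} over all ranks. By Lemma~\ref{lem:meanB}, we may apply Lemma~\ref{lem:average} to $h_2$ with $\psi(t)=c_0t-1024/k$. Since $H_i\subseteq G_i$, and $(1-z/W_i)^+$ vanishes on $G_i\setminus H_i$, we obtain
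\[
\sum_iI_i(x)\ge\sum_{i\text{ central}}J_i+\sum_{i\text{ not central}}\Bigl(\frac\delta4-\frac{1024}k\Bigr)\Pr[H_i].
\]
For large $n$ the second sum is non-negative, and so is the first by Lemma~\ref{lem:central}. None of the requirements on $n$ depends on $m$, $x$, $F_B$, or $F_S$. Lemma~\ref{lem:decomp} completes the proof.
\end{proof}

\section{Tightness: No Recruitment and Seller Trade Reduction}\label{sec:tight}

Part (i) of Proposition~\ref{prop:tight} is the usual argument behind~\cite{MS83}, included to cover every $(m,n)$. Part (ii) uses two-point distributions of the kind that~\cite{BGG20,Two} use for $m=n=1$.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
(i) If $\GFT_M(m,n)\ge\OPT(m,n)$, then $M$ allocates efficiently at almost every profile. Consider the profiles with $s_1<b_1$, all other buyers below $s_1$, and all other sellers above $b_1$. They have positive measure. By Fubini's theorem, at almost every such profile buyer $1$ would trade with certainty at almost every bid in $(s_1,b_1)$, and so would seller $1$. The payment identity and IR give each of them utility at least $b_1-s_1$. By WBB and IR, their total utility is at most the GFT, which is $b_1-s_1$. This is a contradiction.

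(ii) Let a seller's cost be $1$ with probability $\varepsilon$ and $0$ otherwise. Let a buyer's value be $1$ with probability $\varepsilon$ and $1-\varepsilon^2$ otherwise. Then $F_B\FSD F_S$, and
\[
\OPT(m,n)\ge n(1-\varepsilon)(1-\varepsilon^2)=n-n\varepsilon-O(\varepsilon^2).
\]
With $n+1$ sellers, $\STR$ makes at most $n$ trades, each worth at most $1$. It makes only $n-1$ if exactly one seller has cost $1$ and no buyer has value $1$. Hence
\[
\STR(m,n+1)\le n-(n+1)\varepsilon(1-\varepsilon)^{m+n}=n-(n+1)\varepsilon+O(\varepsilon^2),
\]
which is less than $\OPT(m,n)$ for small $\varepsilon$.
\end{proof}

\appendix
\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app}

Both rules satisfy $\varphi_r(0,\cdot)=1$ and $\varphi_r(1,\cdot)=0$. This gives $L_r\varphi_r(0,d)=r-1$, and it gives admissibility for $r=1$. So the budget condition in~\eqref{eq:adm} needs checking only for $r\ge2$ and $a\ge1$.

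\subsection{Omitted Proofs from Subsection~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:ruleA}]
Drop the subscript $r$ on $D$, $\beta$, and $\lambda$. The rule takes values in $[0,1]$ and does not depend on $d$, so only the budget condition remains. Let $r\ge2$ and put
\[
E:=r(1-\beta)-1=\frac{D(D-1)}{D+1}>0.
\]
If $a=r$ is odd, the condition is $(2r-1)\lambda\beta\le r-1$, which is equivalent to $E\ge0$. In the other cases, let $\iota:=\I[r\text{ is odd and }a=r-1]$. Multiplying $(a+r-1)\varphi_r(a)+(r-a)\varphi_r(a+1)\le r-1$ by $1+\beta$ and rearranging turns it into
\[
(-\beta)^a\bigl((1+\beta)a+E+\iota\beta\bigr)\le E.
\]
This is clear for odd $a$. For even $a\ge2$, Bernoulli's inequality gives
\[
(\beta^{-a}-1)E\ge\frac a2(\beta^{-2}-1)E=\frac{2aD^2}{D^2-1}=(1+\beta)a+\frac{aD}{r-1}.
\]
The last term is at least $\iota\beta$, which proves admissibility.

The binomial generating function gives
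\[
\ell_r(u,v)=\lambda\Bigl(1-(1-u/\lambda)^r-\I[r\text{ is odd}]\,(\beta u)^r\Bigr).
\]
The claimed bound is immediate if $u\le\lambda$ or $r$ is even. Otherwise it follows from $0<u/\lambda-1\le\beta u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meanA}]
For $n=1$ we have $m\ge7$. The weights in~\eqref{eq:pi} are $2$ and $m-1$, with $h_1(1)=-1/2$ and $h_1(2)>0.21$. For $n=2$ we have $m\ge11$. The weights are $3$, $3(m-1)$, and $\binom{m-1}2$, with $h_1(1)=-2/3$, $h_1(2)>-0.16$, and $h_1(3)>0.27$. In both cases the weighted sum is positive.

Let $n\ge3$. For real $i\ge1$ and $D=\sqrt{2i-1}$, define
\[
Z(i):=\frac i{\lambda_i}-k=D^2-D+2-\frac2{D+1}-k.
\]
Then $Z'(i)=2-\frac1D+\frac2{D(D+1)^2}$. This is non-decreasing in $D\ge1$, because $(D+1)^3\ge6D+2$, and it ranges over $[3/2,2)$. So $Z$ is increasing, convex, and $2$-Lipschitz. Since $1/2\le\lambda_i\le1$,
\[
kh_1(i)=\min\{\lambda_iZ,Z\}\ge\min\{Z/2,Z\}=(3Z-|Z|)/4.
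\]
As $\E|Z|\le\sqrt{(\E Z)^2+\Var Z}$, it suffices to show $\E Z\ge\sqrt{\Var Z/8}$ under $\pi_{m,1}$.

Under this law, $i$ counts the marked items in $m$ draws without replacement from $N:=m+n$ items, of which $k$ are marked. Hence $\E i=km/N$ and
\[
\Var i=\frac{kmn(m-1)}{N^2(N-1)}\le k\Bigl(\frac mN\Bigr)^2\frac nN\le\frac{4k}{27}.
\]
So $\Var Z\le16k/27$, and $\sqrt{\Var Z/8}<0.28\sqrt k$.

Put $t:=\sqrt n\ge\sqrt3$. The hypothesis on $m$ gives $\E i\ge i_0:=k\frac{t+6}{2t+6}$. Let $D_0^2:=2i_0-1=\frac{t^3+6t^2+3}{t+3}$. Then
\[
(t+3)\bigl(D_0^2-(t+0.6)^2\bigr)=1.8t^2-3.96t+1.92>0\qquad\text{for } t\ge1.5,
\]
so $D_0\ge t+0.6$. By Jensen's inequality,
\[
\E Z\ge Z(i_0)=\frac{k(3D_0-t-3)}{(t+3)(D_0+1)}\ge\sqrt k\cdot\frac{2t-1.2}{t+3}\cdot\frac{\sqrt{t^2+1}}{t+1.6}.
\]
Both fractions increase for $t\ge\sqrt3$, and at $t=\sqrt3$ they exceed $0.47$ and $0.6$. Thus $\E Z>0.28\sqrt k$.
\end{proof}

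\subsection{Omitted Proofs from Subsection~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:ruleB}]
Let $r\ge2$, let $\varphi^0$ be the second factor in~\eqref{eq:ruleB}, and put
\[
\eta(a):=1-\kappa(a)=(1+1/\beta)\beta^a-\beta^{2a}/\beta.
\]
Since $0\le\kappa\le1$, we have $\varphi^0\in[0,1]$ and $\varphi_r(a,1)\le\varphi_r(a,0)$.

\emph{Budget.} Fix $a\ge1$, and let $S:=\sqrt r\,\chi(a)=1+\beta+\dots+\beta^{a-1}\ge1$. We use the bounds
\[
a\beta^{a-1}\le S,\qquad d\beta^d\le\sqrt r,\qquad\eta(a)\le2\beta^{a-1},\qquad\kappa(a)\le S/\sqrt r,
\]
together with
\[
0\le\kappa':=\kappa(a+1)-\kappa(a)=\chi(a)\beta^{a-1}(1-\beta^2)\le2S/r.
\]
Direct substitution gives $L_r1=2r-1$ and
\begin{align*}
L_r\bigl[(-1)^a\eta(a)\bigr]&=(-1)^a\bigl[(2a-1)\eta(a)+(r-a)\kappa'\bigr]\le6S,\\
L_r\bigl[(-\beta)^d\kappa(a)\bigr]&=(-\beta)^d\bigl[(\sqrt r-1+(1+\beta)d)\kappa(a)+(r-a)\kappa'\bigr]\le5S.
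\end{align*}
Hence $L_r\varphi^0(a,d)\le r-\frac12+\frac{11}2S\le r-1+6S$. The first factor in~\eqref{eq:ruleB} equals $(r-1)/(r-1+6S)$ at $a$ and is smaller at $a+1$. All coefficients of $L_r$ are non-negative when $a\ge1$. Therefore $L_r\varphi_r(a,d)\le r-1$.

\emph{Loss.} We have $\varphi_r\ge\varphi^0-6\sqrt r\,\chi(a)/(r-1)\ge\varphi^0-12\chi(a)/\sqrt r$. For independent $a\sim\Bin(r,u)$ and $d\sim\Bin(r,v)$, this gives
\begin{equation}\label{eq:lossB}
\tfrac12-\ell_r(u,v)\ge\tfrac12\E[(-1)^a\eta(a)]+\tfrac12\E[\kappa(a)]\,\E[(-\beta)^d]-12Y/\sqrt r.
\end{equation}
We bound the three expectations for large $r$, uniformly in $u$ and $v$. First,
\[
\E[(-1)^a\eta(a)]=(1+1/\beta)\bigl(1-(1+\beta)u\bigr)^r-(1/\beta)\bigl(1-(1+\beta^2)u\bigr)^r.
\]
If $ru\le r^{1/4}$, both powers equal $\exp(-2ru+O(r^{-1/4}))$, so the expression is $(1+o(1))e^{-2ru}$. If $ru>r^{1/4}$, both powers have absolute value at most $\max\{1-u,\beta\}^r\le\exp(-r^{1/4})$, and $e^{-2ru}$ obeys the same bound. In either case,
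\[
\E[(-1)^a\eta(a)]\ge\tfrac12e^{-2ru}-r^{-2}.
\]
Second, $\E[(-\beta)^d]=(1-(1+\beta)v)^r$. For $v\le1/4$ this is at least $(1-2v)^r\ge e^{-3rv}$. For $v>1/4$ its absolute value is at most $\max\{3/4,\beta\}^r$, and $e^{-3rv}\le e^{-3r/4}$. In either case,
\[
\E[(-\beta)^d]\ge e^{-3rv}-r^{-2}.
\]
Third, $\kappa(a)\ge\chi(a)^2-\chi(a)/\sqrt r$ for all $a\ge0$, so $\E\kappa(a)\ge Y^2-Y/\sqrt r$. As $0\le\E\kappa(a)\le1$,
\[
\E[\kappa(a)]\,\E[(-\beta)^d]\ge e^{-3rv}Y^2-Y/\sqrt r-r^{-2}.
\]
Substituting into~\eqref{eq:lossB} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meanB}]
Put $\varepsilon:=(1-1/\Lambda)/5120$ and $\Lambda':=1/(1-\varepsilon)\in[1,\Lambda]$. Since $h_2$ is non-decreasing, it suffices to bound its mean under $\pi:=\pi_{n,\Lambda'}$, which is supported on $\{1,\dots,n\}$. All expectations below are under $\pi$.

Let $A(i):=i(i-1)$, $B(i):=(k-i)(n-i)$, and $T:=2i-k$. Then $0\le A,B\le kn$ and $A-B=nT$. From~\eqref{eq:pi}, $\pi(i+1)A(i+1)=\Lambda'\pi(i)B(i)$. Since $A(1)=B(n)=0$, every function $f$ satisfies the Stein-type identity
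\[
(1-\varepsilon)\,\E[f(i)A]=\E[f(i+1)B].
\]
Taking $f=1$ gives $n\E T=\varepsilon\E A$. In particular $\E i\ge k/2$, so $\E A\ge\frac k2(\frac k2-1)$ by convexity. For $n\ge5$,
\[
\E[\rho_i-1/2]=\frac{\E T}{2k}\ge\frac{\varepsilon(n-1)}{8n}\ge\frac\varepsilon{10}.
\]
Taking $f(i)=T-1$, so that $f(i+1)=T+1$, gives
\[
n\E T^2=\varepsilon\E[TA]+(1-\varepsilon)\E A+\E B\le\varepsilon kn\sqrt{\E T^2}+2kn.
\]
Since $\varepsilon k\sqrt{\E T^2}\le(\varepsilon^2k^2+\E T^2)/2$, we get $\E T^2\le\varepsilon^2k^2+4k$. That is,
\[
\E[(\rho_i-1/2)^2]\le\varepsilon^2/4+1/k.
\]
Finally, $t-\delta/4\le t^2/\delta$ for all $t$, so $h_2(i)\ge(\rho_i-1/2)-1024(\rho_i-1/2)^2$. Using $\varepsilon\le1/5120$,
\[
\E h_2\ge\frac\varepsilon{10}-256\varepsilon^2-\frac{1024}k\ge\frac\varepsilon{20}-\frac{1024}k\ge c_0\Bigl(1-\frac1\Lambda\Bigr)-\frac{1024}k.\qedhere
\]
\end{proof}

\end{document}
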